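\documentclass{article}
\usepackage[a4paper, left=2.5cm, right=2.5cm, top=2.5cm, bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{tikz}
\usetikzlibrary{shapes.geometric}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}

\declaretheorem{theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{A Short Proof that $\Delta$-SWIGs Encode Conditional Parallel Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

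\begin{document}

\maketitle

\begin{abstract}
Difference-in-Differences with covariates rests on \emph{conditional parallel trends}. Knaus and Pfleiderer (2026) justify this assumption graphically by showing that $d$-separation implies conditional independence in $\Delta$-SWIGs, which are Single World Intervention Graphs with added difference nodes. Their proof is a reduction to the classical soundness theorem for $d$-separation. We prove their theorem in full generality in about one page, without using the classical theorem. One lemma writes down two sets of nodes such that every arrow from one to the other starts at a conditioning node. A second lemma shows with the chain rule that the two sets are conditionally independent. The argument needs no densities, factorization, moral graph, or pruning lemma.
\end{abstract}

\section{Introduction}

Difference-in-Differences (DiD) uses the outcome trend of untreated units in place of the trend that treated units would have followed without treatment. Applications frequently make this substitution only among units with equal covariates, which requires conditional parallel trends (CPT). The credibility of such an analysis depends on an argument for the chosen covariates.

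\citet{KP26} provide a graphical argument. They extend the Single World Intervention Graphs (SWIGs) of \citet{RR13} by nodes for differences of potential outcomes and call the result a $\Delta$-SWIG. Their Theorem~1 states that $d$-separation in a $\Delta$-SWIG implies conditional independence, and their results on valid adjustment sets build on it. The proof has five ingredients. Three lemmas show that adding a difference node preserves acyclicity, that it preserves factorization, and that pruning preserves $d$-separation. A proposition of \citet{RR13} handles the fixed nodes. The hard step, from blocked paths to independence, is the soundness theorem for $d$-separation, which is cited for the enlarged graph.

This paper gives a direct proof that includes the hard step. Suppose that $\bX$ and $\bY$ are $d$-separated given $\bC$. Follow the unblocked paths that leave $\bY$, never using an arrow that starts in $\bC$. Let $\bL$ collect the nodes that are \emph{not} reached, and let $\bR$ collect the reached nodes that are ancestors of $\bY\cup\bC$. Two observations finish the argument: (i) outside $\bC$, a node in either set has parents only in its own set, which is seen by adding one arrow to a path, and (ii) if the variables are revealed in causal order, $\bL$ and $\bR$ therefore remain independent given the part of $\bC$ revealed so far. Since $\bX\subseteq\bL$ and $\bY\subseteq\bR$, the theorem follows.

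Section~\ref{sec:lit} compares this argument with earlier ones. Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:dswig} illustrates the two sets and states the theorem, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proof} contains the complete proof.

\subsection{Related Literature}\label{sec:lit}

We draw on three lines of work. The first concerns causal graphs with derived nodes. The $\Delta$-SWIG, the example in Section~\ref{sec:2x2}, and the theorem are due to \citet{KP26}. \citet{RH26} use a related diagram with a node for the outcome change. \citet[Section~5.3]{SRRS26} add a deterministic indicator node to a SWIG and note that the ordered local Markov property survives. We use the same observation in \eqref{eq:ordered}. Combining it with the classical soundness theorem is the shortest earlier route we know, but this leaves the work to that theorem.

The second line consists of proofs of the classical theorem. \citet{VP88} remove the last node and distinguish cases according to the set that contains it. If it is a conditioning node, they need a further property of $d$-separation that comes from joining two unblocked paths. \citet{LDLL90} show that $d$-separation is equivalent to separation in the moral graph of an ancestral set, and they derive independence from the latter by an induction that needs no densities. This is the closest predecessor of our proof, and Lemma~\ref{lem:indep} is essentially their induction run forwards. It also parallels the fact that public discussion cannot make the data of two independent parties conditionally dependent \citep{AC93,Mau93}. Splitting the nodes into two sides is common to many later proofs. \citet{HLP14}, \citet{FK23} and \citet{DEEF26} start from a connectivity criterion, into which path blocking must first be translated. \citet{CHKSS24}, following lecture notes by N.~L.~Zhang, pass to the ancestral set and take the nodes that are $d$-connected to $\bX$ as one side.

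The third line concerns algorithms for $d$-separation. We take the idea of collecting all reachable nodes from \citet{GVP90} and \citet{Sha98}, and the idea of ignoring arrows that leave the conditioning set from \citet{Dar09}.

Our contribution is the asymmetric choice of the two sides in Lemma~\ref{lem:split} and the short proof that it permits. The choice is verified directly from the path-blocking definition. No auxiliary graph is built, no two paths are joined, and no walk has to be shortened to a path. We are not aware of an earlier proof along these lines.

\section{Preliminaries}\label{sec:prelim}

Bold letters stand for finite sets of nodes and for the random variables that they represent. A comma between sets denotes their union.

\subsection{Directed Acyclic Graphs and $d$-separation}

In a directed acyclic graph (DAG), $Pa(\bA)$ is the set of parents of members of $\bA$. The set $An(\bA)$ consists of $\bA$ and all nodes with a directed path to $\bA$. A \emph{path} is a sequence of one or more distinct nodes in which consecutive nodes are joined by an arrow in either direction. An interior node is a \emph{collider} if both adjacent arrows of the path point to it, and a \emph{non-collider} otherwise.

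A path is \emph{blocked} by $\bC$ if it has a non-collider in $\bC$ or a collider outside $An(\bC)$. For disjoint $\bX,\bY,\bC$, we say that $\bX$ and $\bY$ are \emph{$d$-separated} given $\bC$ in $\G$, written $\bX\indep_{\G}\bY\mid\bC$, if $\bC$ blocks all paths between them.

\subsection{Conditional Independence}

For possibly overlapping sets, $\bA\indep\bB\mid\bC$ means that $\Prob(E\mid\bB,\bC)=\Prob(E\mid\bC)$ almost surely for all events $E\in\sigma(\bA)$. Hence constants can be added to or dropped from any of the three sets, and a measurable function of $\bC$ is independent of everything given $\bC$. Beyond this, we only use that the relation is symmetric in $\bA$ and $\bB$ and obeys the chain rule \citep{Daw79}:
\begin{equation}\label{eq:chain}\tag{CR}
\bA\indep\bB,\bB'\mid\bC
\quad\Longleftrightarrow\quad
\bA\indep\bB\mid\bC \ \text{ and }\ \bA\indep\bB'\mid\bB,\bC .
\end{equation}
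The rule holds because, by iterated expectations, $\Prob(E\mid\bB,\bB',\bC)$ and $\Prob(E\mid\bC)$ agree if and only if both agree with $\Prob(E\mid\bB,\bC)$.

\subsection{Single World Intervention Graphs}

Consider an acyclic structural causal model with equations $V:=f_V(Pa(V),U_V)$, where $f_V$ is measurable and $U_V$ is exogenous. The SWIG $\G(\bd)$ describes the world in which the treatments are fixed at $\bd$. It replaces each treatment by a random node, which receives the incoming arrows, and a fixed node, which emits the outgoing arrows. The result is a DAG with random nodes $\bV(\bd)$ and fixed nodes $\bd$. The fixed nodes are constants and have no parents.

A distribution has the \emph{Markov property} with respect to a DAG if every variable is independent of its non-descendants given its parents.\footnote{\citet{KP26} define the Markov property by three equivalent statements. This is the first of them. We use neither the other two nor the equivalence.}

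\section{The $\Delta$-SWIG}\label{sec:dswig}

\subsection{The Two Sides in the 2x2 Setting}\label{sec:2x2}

Take two periods, a binary treatment $D$, a covariate $X$ and an unobserved confounder $U$. Suppose that the untreated potential outcomes are $Y_t(0)=\alpha(U,X)+g_t(X,U_{Y_t})$ for $t=0,1$. Then $\alpha$ cancels from $\Delta Y_1(0):=Y_1(0)-Y_0(0)$, so the node for this difference needs no arrow from $U$. Figure~\ref{fig:2x2} shows the resulting $\Delta$-SWIG.

\begin{figure}[ht]
\centering
\caption{The two sides in the 2x2 $\Delta$-SWIG}\label{fig:2x2}
\medskip
\begin{tikzpicture}[>=stealth, thick, scale=0.9,
  lft/.style={draw, ellipse, fill=orange!25},
  rgt/.style={draw, ellipse, fill=blue!18},
  oth/.style={draw, ellipse}]
\node[rgt] (dy) at (2.5,2) {$\Delta Y_1(0)$};
\node[rgt] (e0) at (-0.7,1.6) {$U_{Y_0}$};
\node[rgt] (e1) at (5.7,1.6) {$U_{Y_1}$};
\node[oth] (y0) at (0,0) {$Y_0(0)$};
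\node[oth] (y1) at (5,0) {$Y_1(0)$};
\node[lft] (x) at (0,-2) {$X$};
\node[lft] (d) at (2.5,-2) {$D$};
\node[draw, rectangle, fill=orange!25] (z) at (3.5,-2) {$0$};
\node[lft] (u) at (2,-3.5) {$U$};
\draw[->] (e0) -- (dy);
\draw[->] (e1) -- (dy);
\draw[->] (e0) -- (y0);
\draw[->] (e1) -- (y1);
\draw[->] (u) -- (x);
\draw[->] (u) -- (d);
\draw[->] (u) -- (y0);
\draw[->] (u) to[bend right=50] (y1);
\draw[->,dashed] (x) -- (y0);
\draw[->,dashed] (x) -- (y1);
\draw[->,dashed] (x) -- (d);
\draw[->,dashed] (x) -- (dy);
\draw[->,dashed] (z) -- (y1);
\draw[->,dashed] (z) -- (dy);
\end{tikzpicture}

\smallskip
{\small\textit{Note:} Dashed arrows start in $\bC=\{X,0\}$. Orange nodes form $\bL$ and blue nodes form $\bR$.}
\end{figure}

Condition on $\bC=\{X,0\}$ and start at $\Delta Y_1(0)$. The solid arrows lead to $U_{Y_t}$ and then to $Y_t(0)$. The paths end there, because continuing would make $Y_t(0)$ a collider outside $An(\bC)$. The nodes that are not reached form $\bL=\{U,X,D,0\}$. The two outcome levels are not ancestors of $\Delta Y_1(0)$ or $\bC$, so $\bR=\{\Delta Y_1(0),U_{Y_0},U_{Y_1}\}$. No solid arrow enters either set from outside. Under the Markov property, this gives $\bL\indep\bR\mid X$. In particular $\Delta Y_1(0)\indep D\mid X$, which yields the CPT statement $\E[\Delta Y_1(0)\mid X,D=1]=\E[\Delta Y_1(0)\mid X,D=0]$ whenever both sides are defined.

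\subsection{General Result}\label{sec:general}

Apart from optional steps that only concern presentation, Procedure~1 of \citet{KP26} constructs a $\Delta$-SWIG as follows.
\begin{enumerate}
\item Start from the SWIG $\G(\bd)$. The exogenous variables of the variables to be differenced are drawn as nodes and count as members of $\bV(\bd)$.
\item For one or more pairs of endogenous variables, add a childless node for their difference. Its parents are the parents of the two levels, except those that cancel. Cancelling means that the difference is a measurable function of the parents that remain. This gives the \emph{full} $\Delta$-SWIG.
\item Optionally, delete some childless members of $\bV(\bd)$ with their incoming arrows. This gives a \emph{pruned} $\Delta$-SWIG.
\end{enumerate}

\begin{restatable}[Knaus and Pfleiderer, 2026]{theorem}{MainTheorem}\label{thm:main}
Let the distribution of $\bV(\bd)$ have the Markov property with respect to $\G(\bd)$ with its fixed nodes removed. Let $\G_\Delta(\bd)$ be a full or pruned $\Delta$-SWIG, and let $\bX,\bY,\bZ$ be disjoint sets of its random nodes, each of which may contain difference nodes. Then
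\[
\bX\indep_{\G_\Delta(\bd)}\bY\mid\bZ,\bd
\quad\Longrightarrow\quad
\bX\indep\bY\mid\bZ .
\]
\end{restatable}

Appendix~\ref{app:proof} gives the proof. It finds the two sides of Section~\ref{sec:2x2} in an arbitrary graph and shows that they are independent. The argument stays in the given graph, whether full or pruned, and treats fixed nodes as constant conditioning variables. Thus, $d$-separation never has to be transferred from one graph to another.

\begin{remark}(no densities)
The vector $(Y_0(0),Y_1(0),\Delta Y_1(0))$ lies in a plane and has no Lebesgue density. A proof through factorization must therefore work with conditional kernels if outcomes are continuous. Our proof treats all distributions alike.
\end{remark}

\begin{remark}(other transformations)
The proof only uses that an added node is a measurable function of its parents and can be listed after them. It therefore covers ratios, as \citet{KP26} anticipate, and also added nodes whose parents are earlier added nodes, such as differences of differences.
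\end{remark}

\section{Concluding Remarks}\label{sec:concl}

The validity of $\Delta$-SWIGs follows from the definition of a blocked path and the chain rule for conditional independence. Without difference nodes and fixed nodes, the same two lemmas prove the classical soundness theorem. Proving the result for $\Delta$-SWIGs from first principles thus costs only one more observation: a function of its parents is independent of everything given those parents.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Lemma~\ref{lem:split} constructs the two sides, and Lemma~\ref{lem:indep} shows that they are independent. Both concern general DAGs. We then apply them to the $\Delta$-SWIG.

\begin{lemma}\label{lem:split}
If $\bX$ and $\bY$ are $d$-separated given $\bC$ in a DAG, there are disjoint sets of nodes $\bL\supseteq\bX$ and $\bR\supseteq\bY$ with
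\begin{equation}\label{eq:split}
\bC\subseteq\bL\cup\bR,\qquad Pa(\bL)\subseteq\bL\cup\bC,\qquad Pa(\bR)\subseteq\bR\cup\bC .
\end{equation}
\end{lemma}

\begin{proof}
Call a path \emph{open} if its first node is in $\bY$, none of its arrows has its tail in $\bC$, and all its colliders are in $An(\bC)$. Call a node \emph{reachable} if an open path ends there. Initial segments of open paths are open, so every node on an open path is reachable. Put
\[
\bL:=\{\text{nodes that are not reachable}\},\qquad
\bR:=\{\text{reachable nodes in }An(\bY\cup\bC)\}.
\]
These sets are disjoint, $\bC\subseteq\bL\cup\bR$, and one-node paths give $\bY\subseteq\bR$. An open path is not blocked, because each of its non-colliders is the tail of one of its arrows. Hence $\bX\subseteq\bL$.

Now consider an arrow $W\to V$ with $W\notin\bC$.
\begin{itemize}
\item Let $V\in\bL$. An open path to $W$ could not visit $V$. Appending $W\to V$ would create no collider and make $V$ reachable. So there is no such path, and $W\in\bL$.
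\item Let $V\in\bR$. Then $W\in An(\bY\cup\bC)$, so $W\in\bR$ follows if $W$ is reachable. If $V\in An(\bC)$, take an open path to $V$. Either it visits $W$, or it stays open when we append $V\leftarrow W$, since $V$ is allowed to be a collider. If $V\notin An(\bC)$, there is a directed path from $V$ to $\bY$, and it avoids $\bC$. Reading it backwards and appending $V\leftarrow W$ gives an open path to $W$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:indep}
Let the nodes $V_1,\dots,V_n$ of a DAG be listed with parents before children, and suppose that
\begin{equation}\label{eq:ordered}
V_j\indep V_1,\dots,V_{j-1}\mid Pa(V_j)\qquad\text{for all } j .
\end{equation}
If $\bL$ and $\bR$ are disjoint and satisfy \eqref{eq:split}, then $\bL\indep\bR\mid\bC$.
\end{lemma}

\begin{proof}
Let $\bL_j,\bR_j,\bC_j$ be the intersections of $\bL,\bR,\bC$ with $\{V_1,\dots,V_j\}$. We show $\bL_j\indep\bR_j\mid\bC_j$ by induction on $j$. The case $j=0$ is trivial, and $j=n$ is the claim.

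If $V_j\notin\bL\cup\bR$, none of the three sets changes at step $j$. Otherwise we may assume $V_j\in\bL$ by symmetry, so that $\bR_j=\bR_{j-1}$. By \eqref{eq:split}, $Pa(V_j)\subseteq\bL_{j-1}\cup\bC_{j-1}$. Using the chain rule \eqref{eq:chain} in each line, we obtain
\begin{align*}
V_j&\indep\bR_j\mid\bL_{j-1},\bC_{j-1} && \text{(from \eqref{eq:ordered})}\\
\Rightarrow\quad \bL_j&\indep\bR_j\mid\bC_{j-1} && \text{(with the induction hypothesis)}\\
\Rightarrow\quad \bL_j&\indep\bR_j\mid\bC_j && \text{(as $\bC_j\setminus\bC_{j-1}\subseteq\bL_j$).}\qedhere
\end{align*}
\end{proof}

\MainTheorem*

\begin{proof}
List the nodes of $\G(\bd)$ with parents before children, append the difference nodes, and skip any pruned nodes. Pruned nodes are childless, so every listed node keeps all its parents. This list satisfies \eqref{eq:ordered}. For a fixed node or a difference node, the reason is that it is a function of its parents. For a node in $\bV(\bd)$, it is the assumed Markov property, because each earlier node is a constant or a non-descendant in $\bV(\bd)$.

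Apply both lemmas to $\G_\Delta(\bd)$ with $\bC:=\bZ\cup\bd$. They give $\bL\indep\bR\mid\bZ,\bd$ for some $\bL\supseteq\bX$ and $\bR\supseteq\bY$. Passing to subsets by \eqref{eq:chain} and dropping the constants $\bd$ yields $\bX\indep\bY\mid\bZ$.
\end{proof}

\end{document}
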